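# The Minimax Error of Cost-Sensitive Self-Training from Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive self-training provably improves a pseudo labeler when the data expand by a factor $\gamma>3$. The objective behind this guarantee weights each unlabeled example by its true class, which the learner does not know. We determine what can be achieved without that knowledge. Let $\varepsilon$ bound the weighted error of the pseudo labeler, $\beta$ that of the best consistent classifier, and let $\rho$ be the ratio of the largest to the smallest class gain. For two classes and $\rho\beta\lesssim\varepsilon$, the minimax weighted error is
$$\Theta_\gamma\!\left(\frac{\rho\beta}{(1+\sqrt{\ln\rho})\,e^{\sqrt{2\ln\gamma\,\ln\rho}}}\right).$$
We find the corresponding rate for any number of classes and any positive diagonal gain matrix, and attain it with two linear programs. For $\rho\beta\gtrsim\varepsilon$ the minimax error is exactly $\varepsilon$: no learner improves on the pseudo labeler, even with unlimited unlabeled data and any fixed number of labels.

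## 1 Introduction

Self-training fits a classifier to pseudo labels while requiring its predictions to be stable under augmentation [5]. Its success can be explained by expansion. If every small set has a larger neighborhood, a stable classifier cannot copy the mistakes of the pseudo labeler without contradicting many of its correct labels [2].

On imbalanced data, the goal is often balanced error or worst-case recall. Rangwani et al. [1] extended the expansion argument to such objectives in their Cost-Sensitive Self-Training (CSST) framework. They showed that a class-weighted objective reduces the weighted error of the pseudo labeler by a factor $2/(\gamma-1)$, up to small terms. The class imbalance does not appear in their bound.

However, that objective is a weighted sum of expectations over the class-conditional distributions. Unlabeled data reveal only the mixture of these distributions, in which a rare class may be lighter than the boundary of a common one. The practical CSST algorithm therefore takes its weights from the pseudo labels, and the theorem does not cover this substitution. This leads to our question: *How small a weighted error can self-training guarantee when it does not know which unlabeled examples are the costly ones?*

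Table 1 gives the answer for balanced error, where $\rho$ is the usual imbalance ratio.

**Table 1.** Best guaranteed balanced error. Constants depend only on $\gamma$.

| Setting | Error |
|---|---|
| Class-weighted distribution known | $O(\beta)$ |
| Mixture known, $\rho\beta\lesssim\varepsilon$, two rarest classes comparable in size | $\Theta(\rho\beta)$ |
| Mixture known, $\rho\beta\lesssim\varepsilon$, two classes | $\Theta\big(\rho\beta\,e^{-\sqrt{2\ln\gamma\ln\rho}}/(1+\sqrt{\ln\rho})\big)$ |
| Mixture known, $\rho\beta\gtrsim\varepsilon$ | exactly $\varepsilon$ |

In summary: **a)** we find the minimax weighted error up to constants that do not depend on the gains or the number of classes (Sec. 3); **b)** we show that beyond an imbalance threshold no improvement on the pseudo labeler can be guaranteed (Sec. 3); **c)** we give a rate-optimal learner and determine when it beats self-training that ignores the costs (Sec. 4).

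## 2 Preliminaries

### 2.1 Gains and Weighted Error

Let $\mathcal X$ be a finite set of arbitrary size, and let $K\ge2$. The distribution $D$ on $\mathcal X\times[K]$ has class priors $\pi_i>0$, class-conditional distributions $P_i$ and marginal $P=\sum_i\pi_iP_i$. We write $\mathbb E$ for expectation under $P$.

The gain matrix is $\mathrm{diag}(g_1,\dots,g_K)$ with $g_1\ge\dots\ge g_K>0$. It is scaled so that the weights $w_i=g_i\pi_i$ sum to one. Following [1], put
$$\mathrm{Err}_w(F)=\sum_iw_iP_i(F\ne i),\qquad \mathcal P_w=\sum_iw_iP_i .$$
We also use
$$\rho=g_1/g_K,\qquad \sigma=g_1/g_2,\qquad w_{\min}=\min_iw_i .$$
For balanced error, $w_i=1/K$. Class 1 is then the rarest class, and $\sigma=\pi_2/\pi_1$ measures how much rarer it is than the next one.

### 2.2 Weighted Consistency Regularizer

Each $x$ has a set $\mathcal B(x)\subseteq\mathcal X$ of augmentations, which contains $x$. The weighted consistency regularizer is
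$$R_{\mathcal B,w}(F)=\mathcal P_w\big(\{x:F\text{ is not constant on }\mathcal B(x)\}\big).$$
Let $\mathcal N(x)=\{x':\mathcal B(x)\cap\mathcal B(x')\ne\emptyset\}$ and $\mathcal N(V)=\bigcup_{x\in V}\mathcal N(x)$. For a real function $f$, write $\bar f(x)=\max_{x'\in\mathcal N(x)}f(x')$. Then $\{\bar f>t\}=\mathcal N(\{f>t\})$.

## 3 Cost-Sensitive Self-Training with Unknown Classes

### 3.1 Assumptions and Minimax Error

Fix the priors, the gains, $\gamma\ge3$ and $0<\beta\le\varepsilon\le1/2$. An *instance* is a tuple $(\mathcal X,\mathcal B,D,F_{\rm pl})$ satisfying the following quantitative form of the assumptions in [1].

**Assumption 1.** Some classifier $F^\star$ has $\mathrm{Err}_w(F^\star)+R_{\mathcal B,w}(F^\star)\le\beta$.

**Assumption 2.** $\mathcal P_w(\mathcal N(V))\ge\gamma\,\mathcal P_w(V)$ whenever $\mathcal P_w(V)\le2\varepsilon$.

**Assumption 3.** The pseudo labeler satisfies $\mathrm{Err}_w(F_{\rm pl})\le\varepsilon$.

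For $\gamma>3$, the main theorem of [1] gives weighted error at most $\frac{2\varepsilon}{\gamma-1}+8\beta$ for any minimizer of
$$\tfrac{\gamma+1}{\gamma-1}\,\mathcal P_w(F\ne F_{\rm pl})+\tfrac{2\gamma}{\gamma-1}\,R_{\mathcal B,w}(F).$$
Both terms of this objective require $\mathcal P_w$.

A *learner* receives $\mathcal X$, $\mathcal B$, $F_{\rm pl}$, the exact marginal $P$, all the fixed parameters, and $n$ independent labeled examples from $D$. It may be randomized and computationally unbounded. The minimax error is
$$\mathcal E_n=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \big(\text{expected weighted error of the output}\big).$$

We write $b=\beta/g_K$ throughout. This bounds the $P$-mass on which $F^\star$ is inconsistent. Note that $g_1b=\rho\beta$ and $g_2b=\rho\beta/\sigma$.

### 3.2 The Cost of Hiding a Class

**Definition.** For $s\ge1$, let
$$\Phi(s)=\min\Big\{\sum_{k=0}^{d-1}\gamma^kr_k:\ d\ge1,\ r_k>0,\ \prod_kr_k=s\Big\}=\min_{d\ge1}\ d\,\gamma^{(d-1)/2}s^{1/d}.$$

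The second equality is the AM–GM inequality. Appendix B shows that
$$\Phi(s)=\Theta_\gamma\big((1+\sqrt{\ln s})\,e^{\sqrt{2\ln\gamma\ln s}}\big).$$

For intuition, suppose an adversary wants to hide a piece of class 1 of mass $m$. It needs about $\sigma$ possible locations, since otherwise the learner can afford to assign all of them to class 1. Expansion ties the piece to the rest of its class through layers of mass $\gamma m,\gamma^2m,\dots$. Offering $r_k$ alternatives at layer $k$ creates inconsistent points of mass about $\gamma^kr_km$. The total cost is of order $m\Phi(\sigma)$, and the budget is $b$.

### 3.3 The Minimax Error

**Theorem 1.** *The following hold for every $n\ge0$.*

*(a) If $\rho\beta\le\varepsilon/15$ and $\varepsilon\le w_{\min}/(4\gamma)$, then*
$$\frac1{4\gamma^2}\cdot\frac{\rho\beta}{\Phi(\sigma)}\ \le\ \mathcal E_n\ \le\ 270\gamma^2\cdot\frac{\rho\beta}{\Phi(\sigma)} .$$

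*(b) If $\rho\beta\ge600\gamma^6\varepsilon$ and $\varepsilon\le w_{\min}/(128\gamma^4)$, then $\mathcal E_n=\varepsilon$.*

The upper bounds use no labels and allow the classes to overlap. The lower bounds hold already for classes with disjoint supports. All proofs are in the Appendix.

**Remark (the transition is abrupt).** Take balanced error with $K=2$, fix a small $\varepsilon$, and let $\rho\to\infty$. At $\beta=\varepsilon/(15\rho)$ the minimax error tends to zero. After multiplying $\beta$ by a constant depending only on $\gamma$, it equals $\varepsilon$. In both cases a learner given $\mathcal P_w$ has error $O(1/\rho)$, as noted after Proposition 2. So no substitute for the true weights, whether built from pseudo labels or otherwise, preserves the guarantee of [1] in general.

**Remark (worst-case recall).** For $w_i=1/K$, one minus the worst-case recall of $F$ lies between $\mathrm{Err}_w(F)$ and $K\,\mathrm{Err}_w(F)$. Theorem 1 therefore also gives the minimax rate of this non-decomposable metric for each fixed $K$.

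## 4 A Rate-Optimal Learner

The learner has two stages. The first ignores the gains. The second enlarges the region assigned to class 1.

**Unweighted Consistency Regularization.** Let $\mathcal U$ be the set of maps $u:\mathcal X\to[0,1]^K$ with
$$u_i(x)+\sum_{j\ne i}u_j(x')\le1\qquad\text{for all }i,\ x,\ x'\in\mathcal N(x).\tag{1}$$
Taking $x'=x$ shows that $\delta_u=1-\sum_iu_i$ is nonnegative. Minimize
$$J(u)=\mathbb E\big[1-u_{F_{\rm pl}(x)}(x)\big]+\mathbb E[\delta_u]$$
over $\mathcal U$, and set $F_0(x)=\arg\max_iu_i(x)$, breaking ties by a fixed rule.

This relaxes ordinary self-training. A classifier $F$ defines $u^F\in\mathcal U$ by $u^F_i(x)=\mathbf 1(F\equiv i\text{ on }\mathcal B(x))$. Then $J(u^F)$ is the pseudo-label loss under worst-case augmentation plus the unweighted regularizer.

**Proposition 2.** *On every instance, $P(F_0\ne F^\star)\le30b$, and hence $\mathrm{Err}_w(F_0)\le31\rho\beta$. The same holds for a classifier minimizing $J(u^F)$.*

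If $\mathcal P_w$ were known, we could apply this to the distribution $g_yD(x,y)$ with unit gains and obtain error $31\beta$.

**Over-Predicting the Costliest Class.** Let $O=\{F_0\ne1\}$. Consider the polytope $\mathcal Q$ of functions $p:\mathcal X\to[0,1]$ satisfying
$$\mathbb E[\bar p-p]\le b,\qquad \mathbb E\,|p-\mathbf 1_{O^c}|\le31b,\tag{2}$$
$$\gamma\,\mathbb E[p\mathbf 1_V]\le\mathbb E[p\mathbf 1_{\mathcal N(V)}]+\beta/g_1\qquad\text{for all }V\subseteq O.\tag{3}$$
These functions play the role of class-1 posteriors that the assumptions do not rule out. We choose a maximally spread-out one,
$$\hat p\in\arg\max_{p\in\mathcal Q}U(p),\qquad U(p)=\mathbb E\big[\mathbf 1_O\min(g_1p,\,g_2)\big].$$
The output is $\hat F(x)=1$ if $g_1\hat p(x)\ge g_2$, and $\hat F(x)=F_0(x)$ otherwise.

**Proposition 3.** *If $\rho\beta\le\varepsilon/15$, then $\mathcal Q$ is nonempty and $\mathrm{Err}_w(\hat F)\le270\gamma^2\rho\beta/\Phi(\sigma)$.*

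Both stages become linear programs after adding auxiliary variables. A violated constraint (3) can be found by one minimum cut [17]. For rational input, the ellipsoid method [18] therefore runs in time polynomial in $|\mathcal X|$, $K$ and the bit length.

**Proposition 4.** *Under the hypotheses of Theorem 1(a), some instance has $\mathrm{Err}_w(F_0)\ge c_\gamma\rho\beta$, where $c_\gamma>0$ depends only on $\gamma$.*

Thus the best cost-sensitive learner improves on unweighted self-training by a factor of order $\Phi(\sigma)$ in the worst case. When the two largest gains are comparable, unweighted self-training is already rate-optimal. As $\sigma$ grows, the improvement exceeds every power of $\ln\sigma$ but stays below every positive power of $\sigma$.

## 5 Related Work

**Self-Training under Expansion.** Wei et al. [2] introduced this analysis of self-training, and our proof of Proposition 2 adapts their argument. Their unsupervised guarantee requires the smallest class to outweigh the inconsistent points. Theorem 1(b) shows that a condition of this kind is needed even when a pseudo labeler and labels are available. Cai et al. [3] obtained unweighted error proportional to the inconsistency of the true classifier, and Lang et al. [4] treated partial coverage and average-case robustness. Converting an unweighted bound of order $b$ into a weighted one gives order $\rho\beta$. To our knowledge, neither the improvement by $\Phi(\sigma)$ nor the lower bounds were known.

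**Cost-Sensitive and Imbalanced Learning.** The closest work is [1], whose model we use. It builds on cost-sensitive losses for non-decomposable metrics [6] and on logit adjustment [7], which also suggests our threshold. Yang and Xu [8] study pseudo labels under imbalance, and Xia and Klusowski [9] treat imbalance as transfer learning. Oberman [10] obtains fast rates from augmentation graphs assuming balanced classes. Limits of semi-supervised learning in other models appear in [11, 12].

**Techniques.** Constraint (1) is in the spirit of relaxations for node multiway cut [13]. Responding optimally to a least favorable distribution is the robust Bayes principle [14]. The graph behind Theorem 1(b) is a $q$-ary variant of the degree-two shortcode test of Barak, Kothari and Steurer [15], which builds on [16]. We use only its elementary spectral bound, proved below.

## 6 Conclusion

The guarantee for CSST is independent of imbalance because its objective has access to the true class weights of unlabeled examples. Without that access, the best possible error has order $\rho\beta/\Phi(\sigma)$ until $\rho\beta$ becomes comparable to the error of the pseudo labeler. Beyond that point, returning the pseudo labeler is minimax optimal. It would be useful to find checkable conditions on augmentations that exclude our hard instances.

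# Appendix

## A Limitations

The results are worst-case statements about unrestricted classifiers, and the hard instances grow with $n$. They do not contradict the theorem of [1] or its experiments. Our learner uses the population marginal, and its second stage needs $\beta$ and $\gamma$. We have not optimized the constants, and we locate the transition only up to a factor depending on $\gamma$.

We treat diagonal gains. For a general nonnegative weight matrix as in [1], every classifier has weighted error at least $\sum_i(\sum_jw_{ij}-\max_jw_{ij})$. Assumption 1 therefore already forces almost all the weight onto one entry per row.

## B Properties of $\Phi$

**Lemma 5.**

1. *$\Phi$ is nondecreasing, and $1\le\Phi(s)\le\min(s,2\sqrt{\gamma s})$.*
2. *$\Phi(xy)\le x+\gamma\Phi(y)$ whenever $y\ge1$ and $xy\ge1$.*
3. *Every $r_k$ in a minimizer is at least 1.*
4. *With $t=\sqrt{2\ln s/\ln\gamma}$, we have $\frac{1}{3\sqrt\gamma}(1+t)\gamma^t\le\Phi(s)\le(1+t)\gamma^t$.*

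*Proof.* Item 1 follows from the closed form, using $d=1,2$ for the upper bounds. For item 2, prepend $x$ to a minimizer for $y$.

In a minimizer all the terms $\gamma^kr_k$ are equal, so $r_{d-1}$ is the smallest factor. If $r_{d-1}<1$, then $d\ge2$. Deleting $r_{d-1}$ and multiplying $r_0$ by it preserves the product and lowers the sum. This contradiction proves item 3.

For item 4, write
$$d\gamma^{(d-1)/2}s^{1/d}=\gamma^{t-1/2}\cdot d\gamma^{(d-t)^2/(2d)}.$$
Taking $d=\lfloor t\rfloor+1$ gives the upper bound. Since $\ln\gamma\ge1$, the last factor is always at least $d+(d-t)^2/2\ge\max(1,t-\frac12)\ge(1+t)/3$. ∎

## C Proofs of the Upper Bounds

Proposition 3 gives the upper bound in Theorem 1(a). Returning $F_{\rm pl}$ gives the one in (b).

### C.1 Expansion for Functions

Let $S_i=\{x:F^\star\equiv i\text{ on }\mathcal B(x)\}$ and $S=\bigcup_iS_i$. Then $\mathcal N(S_i)\cap S_j=\emptyset$ for $i\ne j$. Let $\eta_i(x)=D(y=i\mid x)$, choosing any probability vector where $P(x)=0$, and put $p_i=\eta_i\mathbf 1_{S_i}$.

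If $x\notin S_y$, then $F^\star$ either misclassifies $(x,y)$ or is inconsistent at $x$. So Assumption 1 gives
$$\sum_ig_i\mathbb E[\eta_i-p_i]\le\beta,\qquad P(S^c)\le\mathbb E\Big[1-\sum_ip_i\Big]\le b.\tag{4}$$

**Lemma 6.** *Suppose $f_1,\dots,f_K:\mathcal X\to[0,L]$ satisfy $\mathcal P_w\big(\bigcup_i(S_i\cap\{f_i>0\})\big)\le2\varepsilon$. Then*
$$\gamma\sum_ig_i\mathbb E[p_if_i]\le\sum_ig_i\mathbb E[p_i\bar f_i]+L\beta .$$

*Proof.* For $t\in[0,L]$, let $V_t=\bigcup_i(S_i\cap\{f_i>t\})$. Then
$$\mathcal P_w(V_t)\ge\sum_ig_i\mathbb E[p_i\mathbf 1(f_i>t)].$$
Also $\mathcal N(V_t)\cap S_i\subseteq\{\bar f_i>t\}$, so (4) gives
$$\mathcal P_w(\mathcal N(V_t))\le\sum_ig_i\mathbb E[p_i\mathbf 1(\bar f_i>t)]+\beta.$$
Apply Assumption 2 to $V_t$ and integrate over $t$. ∎

### C.2 Proof of Proposition 2

In both cases $F_0$ is an argmax of some $u\in\mathcal U$ with $J(u)\le J(u^{F^\star})$. Define
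$$e(x)=1-u_{F^\star(x)}(x),\qquad \zeta(x)=\sum_{j\ne F^\star(x)}u_j(x),\qquad W=S\cap\{F_{\rm pl}\ne F^\star\}.$$
Then $\delta_u=e-\zeta$. Put $\Delta=\mathbb E[e\mathbf 1_S]$ and $\alpha=\mathbb E[\zeta\mathbf 1_W]$.

We have $J(u^{F^\star})=P(W)+2P(S^c)\le P(W)+2b$. On the other hand,
$$J(u)\ge\mathbb E[e\mathbf 1_{S\setminus W}]+\mathbb E[(1-\zeta+\delta_u)\mathbf 1_W]=P(W)+\Delta-2\alpha .$$
Hence $\Delta\le2\alpha+2b$.

Since $\mathcal P_w(W)\le\varepsilon+\beta\le2\varepsilon$, Lemma 6 applies to $f_i=\zeta\mathbf 1_{W\cap S_i}/g_i$ with $L=1/g_K$. For neighbors $x,x'\in S_i$, constraint (1) says that $\zeta(x')\le e(x)$. Thus $g_i\bar f_i\le e$ on $S_i$. Using (4) and $\gamma\ge3$, we obtain
$$3(\alpha-b)\le\gamma\,\mathbb E\Big[\zeta\mathbf 1_W\sum_ip_i\Big]\le\Delta+b .$$

The two inequalities give $3\Delta\le6\alpha+6b\le2\Delta+14b$. So $\Delta\le14b$ and $\mathbb E[e]\le15b$. Wherever $F_0\ne F^\star$ we have $e\ge1/2$, so $P(F_0\ne F^\star)\le30b$. Finally, $\mathrm{Err}_w(F_0)\le\beta+30g_1b\le31\rho\beta$. ∎

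### C.3 Proof of Proposition 3 Assuming a Lemma

The main estimate says that a function in $\mathcal Q$ cannot spread much of its mass thinly.

**Lemma 7.** *For every $p\in\mathcal Q$ and $\tau\in(0,1]$,*
$$g_1\mathbb E\big[p\,\mathbf 1_O\mathbf 1(p\le\tau)\big]\le\frac{63\gamma\rho\beta}{\Phi(1/\tau)}+\frac\beta2 .$$

*Proof of Proposition 3.* **Step 1: $p_1\in\mathcal Q$.** If $\bar p_1(x)>0$, then $x\in\mathcal N(S_1)$, so $p_j(x)=0$ for all $j\ne1$. Hence $\bar p_1-p_1\le1-\sum_jp_j$ everywhere. Since $F^\star=j$ on $S_j$, we also have $|p_1-\mathbf 1(F^\star=1)|\le1-\sum_jp_j$. Now (2) follows from (4) and Proposition 2.

For $V\subseteq O$, the set $S_1\cap V$ lies in $\{F_0\ne F^\star\}$. Its $\mathcal P_w$-mass is thus at most $30g_1b\le2\varepsilon$. Lemma 6, with $f_1=\mathbf 1_V$ and all other $f_i$ zero, gives (3).

**Step 2: the error is controlled by $U(\hat p)$.** Let $Z=O\cap\{g_1\hat p<g_2\}$, so that $Z=\{\hat F\ne1\}$. By the definition of $U$, we have $g_2P(O\setminus Z)\le U(\hat p)$.

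For small $t>0$, the function $p^t=(1-t)\hat p+tp_1\in\mathcal Q$ still satisfies $g_1p^t<g_2$ on the finite set $Z$. Therefore
$$U(\hat p)\ge U(p^t)\ge(1-t)U(\hat p)+t\,g_1\mathbb E[p_1\mathbf 1_Z],$$
which gives $g_1\mathbb E[p_1\mathbf 1_Z]\le U(\hat p)$.

If $i\ge2$, $p_i(x)>0$ and $\hat F(x)\ne i$, then either $F_0(x)\ne F^\star(x)$ or $x\in O\setminus Z$. By (4) and Proposition 2,
$$\mathrm{Err}_w(\hat F)\le\beta+\sum_ig_i\mathbb E[p_i\mathbf 1(\hat F\ne i)]\le\beta+30g_2b+2U(\hat p).\tag{5}$$

**Step 3: bounding $U(\hat p)$.** Put $\theta=\rho\beta/\Phi(\sigma)$. Since $\Phi(\sigma)\le\sigma$, we have $\beta\le g_2b\le\theta$. Let $\tau=\Phi(\sigma)/(2\sigma)\le1/2$. Lemma 5(2), with $x=\Phi(\sigma)/2$ and $y=1/\tau$, gives $\Phi(1/\tau)\ge\Phi(\sigma)/(2\gamma)$.

Apply Lemma 7 on $O\cap\{\hat p\le\tau\}$, and Markov's inequality with (2) on the rest of $O$. This yields
$$U(\hat p)\le126\gamma^2\theta+\frac\beta2+\frac{31g_2b}{\tau}\le(126\gamma^2+62.5)\,\theta\le133\gamma^2\theta .$$
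By (5), $\mathrm{Err}_w(\hat F)\le(31+266\gamma^2)\theta\le270\gamma^2\theta$. ∎

### C.4 Proof of Lemma 7

Let $\Lambda=\Phi(1/\tau)$. Define $\psi(t)=\min\{\Phi(1/t),\Lambda/\gamma\}$ for $t\in(0,1]$, and $\psi(0)=\Lambda/\gamma$. This function is nonincreasing. We bound
$$I=\mathbb E\big[\mathbf 1_O\,p\,\big(\gamma\psi(\bar p)-\psi(p)\big)\big]$$
from above by expansion and from below by the recursion for $\Phi$.

Let $f=\mathbf 1_O\,(\psi(\bar p)-1)_+$, which takes values in $[0,\Lambda/\gamma]$. Integrating (3) over the level sets of $f$ gives
$$\gamma\mathbb E[pf]\le\mathbb E[p\bar f]+\frac{\Lambda\beta}{\gamma g_1}.$$
For $x'\in\mathcal N(x)$ we have $\bar p(x')\ge p(x)$, so $\bar f\le(\psi(p)-1)_+$. On $O$ we use $p\bar f\le p\psi(p)$. On $O^c$ we use $p\bar f\le1-p$, which follows from $\Phi(s)\le s$. Since $f\ge\psi(\bar p)-1$ on $O$, (2) yields
$$I\le\gamma\mathbb E[p\mathbf 1_O]+\mathbb E[(1-p)\mathbf 1_{O^c}]+\frac{\Lambda\beta}{\gamma g_1}\le31\gamma b+\frac{\Lambda\beta}{\gamma g_1}.\tag{6}$$

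Where $p>0$, Lemma 5(2) gives $\Phi(1/p)\le\bar p/p+\gamma\Phi(1/\bar p)$. Hence
$$\frac{\bar p}{p}+\gamma\psi(\bar p)\ \ge\ \min\{\Phi(1/p),\Lambda\}\ \ge\ \psi(p)+\Big(1-\frac1\gamma\Big)\Lambda\,\mathbf 1(p\le\tau).$$
Multiply by $p$ and integrate over $O$. By (2), $\mathbb E[\bar p\mathbf 1_O]\le32b$, so
$$\Big(1-\frac1\gamma\Big)\Lambda\,\mathbb E[p\mathbf 1_O\mathbf 1(p\le\tau)]\le I+32b .$$
Together with (6), this bounds the left side of the lemma by
$$\frac{\gamma}{\gamma-1}\cdot\frac{(31\gamma+32)\rho\beta}{\Lambda}+\frac{\beta}{\gamma-1}.$$
The claim follows because $\gamma\ge3$. ∎

## D Proofs of the Lower Bounds

### D.1 From Graphs to Instances

We use graphs whose vertices have masses and deterministic labels. Let $\mathcal X$ consist of the vertices and the edges, with edges of mass zero. For a vertex $x$, let $\mathcal B(x)$ consist of $x$ and its incident edges. For an edge $x$, let $\mathcal B(x)=\{x\}$. Up to null sets, $\mathcal N$ of a vertex set is its closed neighborhood in the graph, and it suffices to check expansion for vertex sets. The *weighted mass* of a vertex is its mass times the gain of its label.

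Each construction will have two properties.

**(G1)** There are $K$ vertices called *hubs*, and hub $i$ has label $i$. The other vertices of each class have weighted mass at most $w_{\min}/2$.

Hub $i$ receives the rest of the prior $\pi_i$, so its weighted mass is at least $w_{\min}/2\ge2\gamma\varepsilon$. Thus Assumption 2 needs checking only for sets whose neighborhood contains no hub.

**(G2)** There is a set of vertices called *gates*, with label $K$ and total mass at most $b$, that meets every edge whose endpoints have different labels.

Let $F^\star$ be the true label on vertices. On an edge, let it be the label of a non-gate endpoint if there is one, and $K$ otherwise. Then $F^\star$ has zero error and can be inconsistent only at gates. So Assumption 1 holds.

We choose the labeling at random, keeping the graph, all masses and $F_{\rm pl}$ fixed. The sampled points are then independent of the labeling. The error averaged over labelings is a lower bound on the worst-case error.

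### D.2 Proof of the Lower Bound in Theorem 1(a)

**Parameters.** We give the construction for any $s\in[1,\sigma]$. Let $r_0,\dots,r_{d-1}\ge1$ attain $\Phi(s)$. There are integers $1\le n_k\le3r_{k-1}$, for $1\le k\le d$, whose product $M$ lies in $[2s,4s)$. To find them, start from $n_k=\lfloor3r_{k-1}\rfloor\ge2r_{k-1}$. While the product is at least $4s$, subtract one from a factor larger than one. Each step at most halves the product.

Put $n_0=1$ and $m=b/(4\gamma^2\Phi(s))$. Then
$$m\sum_{k=0}^d\gamma^kn_k\le m\,(1+3\gamma\Phi(s))\le b/\gamma .\tag{7}$$

**Graph.** Take a tree with root at height $d+1$, in which each vertex at height $k+1$ has $n_k$ children. It has $M$ leaves, none of which has a sibling. Take $T$ copies and identify their roots with hub 1. Give each vertex at height $k\le d$ mass $\gamma^km/T$. Join each such vertex to its own new *buffer* vertex, of $\gamma$ times its mass. Join every buffer to hub 2.

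**Labels.** Independently in each copy, choose a uniform leaf. Give label 1 to the vertices at heights $0,\dots,d$ on its path to the root. The gates are the buffers of these path vertices and their siblings within the copy, and they get label $K$. All remaining non-hub vertices get label 2. The mass of each class does not depend on the chosen leaves. The pseudo labeler is correct on the hubs and equals 2 elsewhere.

**Verification.** By (7), the paths have total mass at most $b/\gamma$. Each tree is covered by $M$ paths, so all non-hub vertices have total mass at most $(1+\gamma)Mb/\gamma\le6\sigma b$. The non-hub weighted mass of any class is therefore at most $6\rho\beta\le\varepsilon$. This proves (G1).

Every edge with differently labeled endpoints meets a gate. The gates have mass
$$m\sum_k\gamma^k(n_k-1+\gamma)\le\gamma m\sum_k\gamma^kn_k\le b,$$
which proves (G2). The pseudo labeler errs only on paths and gates. Its weighted error is at most $\rho\beta/\gamma+\beta\le\varepsilon$.

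Suppose $\mathcal N(V)$ contains no hub. Then $V$ contains only tree vertices of height less than $d$. Map each path vertex in $V$ to its parent, and every other vertex in $V$ to its buffer. This injection into $\mathcal N(V)$ multiplies mass by $\gamma$ and never lowers the gain. So Assumption 2 holds.

**Error.** Take $s=\sigma$. At least $T-n$ copies contain no sampled non-hub vertex. In each such copy, the chosen leaf is still uniform given the data. Each leaf therefore has label 1 with probability $1/M$, and label 2 otherwise. Since $M-1\ge\sigma$, any prediction at that leaf has expected cost at least
$$\frac mT\cdot\frac{\min\{g_1,(M-1)g_2\}}M=\frac{g_1m}{TM}.$$
Summing over the leaves of these copies gives $\mathcal E_n\ge(1-n/T)\,g_1m$. Letting $T\to\infty$ yields $\mathcal E_n\ge\rho\beta/(4\gamma^2\Phi(\sigma))$. ∎

### D.3 Proof of Proposition 4

Let $s_0=240^2\gamma^5$ and $c_\gamma=1/(4\gamma^2\Phi(s_0))$. Use the construction above with $T=1$ and $s=\min(\sigma,s_0)$. The classifier $F_0$ is the same for all $M$ labelings. If $\sigma\le s_0$, the preceding error bound with $n=0$ proves the claim.

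Otherwise, Proposition 2 and Lemma 5(1) show that the number of leaves with $F_0=1$ is at most
$$1+30b/m=1+120\gamma^2\Phi(s_0)\le1+s_0<M.$$
Choose the path ending at a leaf with $F_0\ne1$. Then $\mathrm{Err}_w(F_0)\ge g_1m=c_\gamma\rho\beta$. ∎

### D.4 Proof of the Lower Bound in Theorem 1(b) Assuming a Lemma

Here we hide a piece of class 1 that expands on its own and that $n$ labels cannot locate.

Fix a prime $q\in[4\gamma^2,8\gamma^2]$. Let $\Omega$ be the set of pairs $(A,v)$, where $A\in\mathbb F_q^{\ell\times k}$ and $v\in\mathbb F_q^k$ is a row vector. Let $\mu$ be the uniform measure on $\Omega$. The neighbors of $(A,v)$ are all pairs $(A,v')$, and all pairs $(A+av,v)$ with $a\in\mathbb F_q^\ell$ a column vector.

**Lemma 8.** *If the neighborhood of $V\subseteq\Omega$ has measure $\nu\le1/(2\gamma)$, then $\nu\ge\gamma\mu(V)$.*

**Parameters.** Let $M=q^k$ be the largest power of $q$ not exceeding $\rho/(4\gamma^2)$. Since $\rho\ge600\gamma^6$, we have $k\ge1$ and $M-1\ge M/2\ge\rho/(64\gamma^4)$. Put $m=\varepsilon/(g_K(M-1))$. Then
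$$4\gamma^2\varepsilon\le g_1m\le64\gamma^4\varepsilon .\tag{8}$$

**Graph.** Take all triples $(A,v,y)\in\Omega\times\mathbb F_q^k$, each of mass $m/|\Omega|$. Join $(A,v,y)$ to all triples
$$(A,v',y)\quad\text{and}\quad(A+av,\ v,\ y+tv),\qquad v'\in\mathbb F_q^k,\ a\in\mathbb F_q^\ell,\ t\in\mathbb F_q .$$
Join each triple to its own buffer of $\gamma$ times its mass, and join every buffer to hub $K$.

**Labels.** Choose a uniform row vector $z\in\mathbb F_q^\ell$. The set $H_z=\{(A,v,zA):(A,v)\in\Omega\}$ has mass $m$ and gets label 1. All other non-hub vertices get label $K$. The gates are the neighbors of $H_z$ outside $H_z$. The pseudo labeler is correct on the hubs, equals 1 on all triples, and equals $K$ elsewhere.

**Verification.** The pseudo labeler has weighted error $g_K(M-1)m=\varepsilon$. Property (G1) follows from (8) and from $g_K(1+\gamma)Mm\le2(1+\gamma)\varepsilon$.

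Any triple $(A,v,y)$ adjacent to $H_z$ satisfies $y-zA\in\mathbb F_qv$. So the gates have mass at most $(q-1+\gamma)m\le9\gamma^2m$. By (8), their weighted mass is at most $576\gamma^6\varepsilon/\rho\le\beta$. This proves (G2).

Suppose $\mathcal P_w(V)\le2\varepsilon$ and $\mathcal N(V)$ contains no hub. Then $V$ consists of triples. The buffers of $V\setminus H_z$ have weighted mass $\gamma\mathcal P_w(V\setminus H_z)$. The graph induced on $H_z$ is a copy of $\Omega$. By Lemma 8 and (8),
$$\mathcal P_w(\mathcal N(V)\cap H_z)\ge\min\{\gamma\mathcal P_w(V\cap H_z),\ 2\gamma\varepsilon\}=\gamma\mathcal P_w(V\cap H_z).$$
Adding these two disjoint contributions proves Assumption 2.

**Error.** Reveal to the learner the value $zA$ for each matrix $A$ occurring in a sampled triple. This determines all the sampled labels. It amounts to revealing the linear form $z$ on a subspace $L\subseteq\mathbb F_q^\ell$ of dimension at most $nk$.

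By a union bound over nonzero combinations of columns, all but a fraction $q^{(n+1)k-\ell}$ of the matrices $A$ have columns that are linearly independent modulo $L$. For these matrices, $zA$ is uniform given what was revealed. Each corresponding triple then has label 1 with probability $1/M$, and label $K$ otherwise.

Since $M\le\rho$, any prediction at such a triple has expected cost per unit mass at least
$$\frac{\min\{g_1,(M-1)g_K\}}M=\frac{(M-1)g_K}M .$$
The triples have total mass $Mm$, so $\mathcal E_n\ge(1-q^{(n+1)k-\ell})\,\varepsilon$. Letting $\ell\to\infty$ completes the proof. ∎

### D.5 Proof of Lemma 8

Let $h(A)$ indicate that $(A,v')\in V$ for some $v'$. Let $h'(A,v)$ indicate that $(A+av,v)\in V$ for some $a$. Both functions have mean at most $\nu$, and $\mathbf 1_V\le hh'$.

Let $\Pi h(A,v)$ be the average of $h(A+av)$ over $a$. Expand $h$ in the characters $\chi_\Gamma(A)=\exp(2\pi\mathrm i\,\mathrm{tr}(\Gamma^{\top}A)/q)$. Averaging over $a$ keeps exactly the characters with $\Gamma v^\top=0$. For $\Gamma\ne0$, this event has probability at most $1/q$ over $v$. Parseval's identity gives
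$$\mathbb E_\mu\,|\Pi h-\mathbb E_\mu h|^2\le\nu/q .$$

The function $h'$ is invariant under $A\mapsto A+av$. By the Cauchy–Schwarz inequality,
$$\mu(V)\le\mathbb E_\mu[hh']=\mathbb E_\mu[(\Pi h)h']\le\nu^2+\frac{\nu}{\sqrt q}\le\frac\nu\gamma .\qquad∎$$
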